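\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\redM}{\overline{M}}
\DeclareMathOperator{\low}{low}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Extended Persistence on Graphs: A Pigeonhole View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended persistence diagram summarizes the components and loops of a
graph. Yan, Ma, Gao, Tang and Chen showed that it can be computed by exchanging
edges in a spanning tree, with the same output as matrix reduction. We give a
short, self-contained proof of their theorem. Each pair found on the graph comes
with a path or a loop, which shows that matrix reduction uses the same row in
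the same column or in an earlier one. Since no row is used twice, the earlier
columns are ruled out. The argument also covers the Union-Find part of the
algorithm, which the original proof takes from the literature.
\end{abstract}

\section{Introduction}

Extended persistent homology \citep{cohen2009} assigns a birth time and a death
time to the components and loops of a graph with a filter function. The standard
computation reduces a matrix $M$, in time $O((|V|+|E|)^3)$. Motivated by link
prediction, \citet{yan2021} gave an $O(|V||E|)$ algorithm. It treats components
by Union-Find. For loops, it repeatedly adds an edge to a spanning tree and
deletes the highest edge of the loop that appears. Their main theorem says that
the two algorithms output the same diagram.

The original proof is a simulation. It divides the reduction into three phases,
identifies the columns left by the second phase, interprets a tree update as a
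batch of column additions, and shows that these additions give the same pairs as
the standard ones. This takes five lemmas, and the correctness of Union-Find is
assumed.

No simulation is needed. Suppose that the faster algorithm adds an edge $e$,
finds a loop $C$, and deletes the edge $p$. The descending columns of the edges
of $C$ add up to $C$ itself, a vector whose lowest entry is $p$. The last of
these columns belongs to $e$. Matrix reduction must therefore pair $p$ with $e$
\emph{or with an earlier column}. By induction, the two algorithms agree on the
earlier columns, and the faster one has not used $p$ there, because an edge is
deleted only once. So $p$ is paired with $e$.

The resulting proof has three features:
\begin{itemize}[itemsep=0pt,topsep=2pt]
  \item It never computes a reduced column or reorders the reduction, and it
  uses no homology.
  \item It treats components and loops by the same argument, and it relies on no
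  outside result about persistence.
  \item It gives equality of the simplex pairs themselves, for every graph,
  connected or not, and for every filter function.
\end{itemize}

\myparagraph{Outline.} Section~\ref{sec:related} compares the proof with earlier
ones. Section~\ref{sec:pre} fixes notation and recalls matrix reduction.
Section~\ref{sec:fast} states the faster algorithm and proves the theorem in
full. The appendix contains an example and a remark on ties.

\section{Related Work}
\label{sec:related}

\myparagraph{Algorithms for graphs.}
Union-Find is the classical way to pair nodes with edges
\citep{edelsbrunner2010}. \citet{agarwal2006} pair the critical points that span
loops of a Reeb graph. The algorithm studied here is due to \citet{yan2021}, and
its exchange step is the cycle rule for minimum spanning trees
\citep{tarjan1983}. \citet{zhang2022} and \citet{dey2023} accelerate it with
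link-cut trees. \citet{dey2021} and \citet{yan2022} give other algorithms for
pairing the edges of loops, with separate correctness proofs.

\myparagraph{Certifying a pairing.}
The pairs of a reduced matrix do not depend on how it was reduced
\citep{cohen2006}. Our Lemma~\ref{lem:matrix} is a variant of this pairing
uniqueness lemma, and we prove it directly. \citet[Proposition~9]{dey2021} show
that a bijection between births and deaths gives the barcode if every pair has
representatives.

The closest argument we know is that of \citet[Proposition~17]{dey2026}. It
concerns a similar exchange algorithm for a different invariant, the link
barcode. They observe that a deleted edge is not paired again, read a
representative off the tree path, and apply the criterion of Dey and Hou. The
first two ideas also appear below. Following their route for the present theorem
would require that criterion, the uniqueness of interval decompositions, and the
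theorem that matrix reduction computes the barcode. Here one induction on the
columns of $M$ replaces all three. We claim no novelty for the elementary
ingredients; the contribution is the short proof that they form together.

\section{Extended Persistence of a Graph}
\label{sec:pre}

This section recalls the setting of \citet{yan2021}. All arithmetic is modulo
$2$, and a set is identified with the sum of its elements. Paths and loops
(simple cycles) are regarded as sets of edges.

\subsection{The Two Filtrations}

Let $G=(V,E)$ be a finite graph with a filter function $f:V\to\mathbf{R}$. Its
$m=|V|+|E|$ nodes and edges are called simplices. Put $f_a=f_d=f$ on nodes, and
\[
  f_a(uv)=\max(f(u),f(v)),\qquad f_d(uv)=\min(f(u),f(v)).
\]
The \emph{ascending sequence} $\kappa_1,\dots,\kappa_m$ lists the simplices by
increasing $f_a$. The \emph{descending sequence} $\lambda_1,\dots,\lambda_m$
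lists them by decreasing $f_d$. Ties are broken in any way that puts each edge
after its two nodes. These sequences are the input of both algorithms.

\subsection{The Matrix Reduction Algorithm}

We mark the descending copy of a simplex, or of a set of simplices, with a hat.
The rows and the columns of the $2m\times 2m$ matrix $M$ are indexed by
\[
  \kappa_1<\dots<\kappa_m<\hat\lambda_1<\dots<\hat\lambda_m .
\]
For a node $v$ and an edge $e=uv$, the columns are
\[
  Mv=0,\qquad Me=u+v,\qquad M\hat v=v,\qquad M\hat e=e+\hat u+\hat v .
\]
This is the block matrix
$\left[\begin{smallmatrix}A&P\\0&D\end{smallmatrix}\right]$ of \citet{yan2021},
written column by column. When we sum along a path $Q$ from $a$ to $b$, or around
a loop $C$, the nodes that occur twice cancel:
\begin{equation}
  \label{eq:sum}
  MQ=a+b,\qquad M\hat Q=Q+\hat a+\hat b,\qquad M\hat C=C .
\end{equation}

For a nonzero vector $z$, let $\low(z)$ be the last index at which $z$ is
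nonzero. Algorithm~\ref{alg:MR} turns $M$ into a matrix $\redM$ whose nonzero
columns $\redM_j$ have distinct lows. Its output is a set of (row, column) pairs.
The \emph{extended persistence diagram} is the multiset obtained from these pairs
by evaluating $f_a$ at plain indices and $f_d$ at hatted indices.

\begin{algorithm}[ht]
  \caption{Matrix Reduction}
  \label{alg:MR}
  \begin{algorithmic}
    \FOR{each column $j$ of $M$, from left to right}
      \WHILE{column $j$ is nonzero and has the same low as a nonzero column $k<j$}
        \STATE replace column $j$ by the sum of columns $j$ and $k$
      \ENDWHILE
      \STATE if column $j$ is nonzero, with low $i$, output $(i,j)$
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\section{A Short Proof for the Faster Algorithm}
\label{sec:fast}

Section~\ref{sec:alg} describes the pairs that the faster algorithm outputs.
Section~\ref{sec:proof} proves that they are the pairs of matrix reduction.

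\subsection{The Faster Algorithm}
\label{sec:alg}

Union-Find scans one of the two sequences and keeps track of the components of
the part scanned so far. The \emph{root} of a component is its earliest node in
that sequence. An edge is \emph{positive} if earlier edges already connect its
ends, and \emph{negative} otherwise. A negative edge merges two components, and
it \emph{retires} the later of their two roots. The negative edges form a
spanning forest, with one tree for each component of $G$.

\begin{algorithm}[ht]
  \caption{The Faster Algorithm of \citet{yan2021}}
  \label{alg:fast}
  \begin{enumerate}[label=Step \arabic*.,leftmargin=*,itemsep=2pt,topsep=3pt]
    \item Run Union-Find on the ascending sequence. When $e$ retires $b$, output
    $(b,e)$.
    \item Run Union-Find on the descending sequence. When $e$ retires $b$, output
    $(\hat b,\hat e)$.
    \item For each component of $G$, output $(a,\hat b)$, where $a$ and $b$ are
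    its final roots in Steps~1 and~2, respectively.
    \item Let $\T_0$ be the forest of negative edges of Step~2, and let
    $e_1,\dots,e_g$ be the positive edges of Step~2 in the order of that scan.
    For $k=1,\dots,g$:
    \begin{itemize}[itemsep=0pt,topsep=1pt]
      \item let $C_k$ be the unique loop in $\T_{k-1}\cup\{e_k\}$;
      \item let $p_k$ be the last edge of $C_k$ in the ascending sequence;
      \item output $(p_k,\hat e_k)$ and set
      $\T_k=(\T_{k-1}\cup\{e_k\})\setminus\{p_k\}$.
    \end{itemize}
  \end{enumerate}
\end{algorithm}

Steps~1--3 of Algorithm~\ref{alg:fast} give what \citet{yan2021} call the
0-dimensional diagram; Step~3 records the minimum and maximum of $f$ on each
component. Step~4 gives the 1-dimensional diagram, with points
$(\max_{e\in C_k}f_a(e),\,f_d(e_k))$. Deleting any edge of the unique loop leaves
a spanning forest, so Step~4 is well defined. If $p_k=e_k$, the forest is
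unchanged.

\subsection{The Correctness of Algorithm~\ref{alg:fast}}
\label{sec:proof}

\begin{theorem}[\citealp{yan2021}]
  \label{thm:main}
  Algorithms~\ref{alg:MR} and~\ref{alg:fast} output the same pairs, and hence
  the same extended persistence diagram.
\end{theorem}

Lemma~\ref{lem:matrix} is the pigeonhole step, and it holds for any binary
matrix. Lemma~\ref{lem:loop} records the two facts that we need about Step~4. The
theorem then follows from \eqref{eq:sum}.

\begin{lemma}
  \label{lem:matrix}
  A set $\Pi$ of (row, column) pairs is the output of Algorithm~\ref{alg:MR} if
  \begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt,topsep=2pt]
    \item no two pairs of $\Pi$ have the same row;
    \item for each $(i,j)\in\Pi$, some sum of columns of $M$ with indices at most
    $j$ has low $i$;
    \item each column of $M$ with no pair in $\Pi$ is a (possibly empty) sum of
    earlier columns.
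  \end{enumerate}
\end{lemma}

\begin{proof}
  The reduction only adds earlier columns to later ones, so the first $j$ columns
  of $M$ and of $\redM$ span the same space $S_j$. The low of a sum of vectors
  with distinct lows is the largest of these lows. Hence
  \begin{equation}
    \label{eq:low}
    \text{every nonzero $z\in S_j$ has $\low(z)=\low(\redM_k)$ for some $k\le j$.}
  \end{equation}
  Assume by induction that $\Pi$ agrees with the output in all columns before
  $j$. If $(i,j)\in\Pi$, then (b) and \eqref{eq:low} give $i=\low(\redM_k)$ with
  $k\le j$. If $k<j$, then $(i,k)\in\Pi$, contrary to (a). So $i=\low(\redM_j)$.
  If instead $\Pi$ has no pair in column $j$, then $\redM_j\in S_j=S_{j-1}$ by
  (c). As $\redM_j$ cannot share its low with an earlier reduced column,
  \eqref{eq:low} forces $\redM_j=0$.
\end{proof}

\begin{lemma}
  \label{lem:loop}
  In Step~4, the edge $p_k$ lies in no loop $C_l$ with $l>k$, and $e_k$ is the
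  last edge of $C_k$ in the descending sequence.
\end{lemma}

\begin{proof}
  Each edge is inserted just once, either in $\T_0$ or as some $e_l$. So a
  deleted edge never returns, which proves the first claim. The last edge of
  $C_k$ in the descending sequence is positive, because the rest of the loop
  connects its ends. Since
  $e_k\in C_k\subseteq\T_0\cup\{e_1,\dots,e_k\}$, the last positive edge of $C_k$
  is $e_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We check the conditions of Lemma~\ref{lem:matrix} for the output $\Pi$ of
  Algorithm~\ref{alg:fast}.

  (a) Each scan retires a node at most once, and the rows used in Step~3 are the
  nodes that Step~1 does not retire. The edges $p_k$ are distinct by
  Lemma~\ref{lem:loop}.

  (b) In Steps~1 and~2, let $a$ be the root that survives when $e$ retires $b$,
  and let $Q$ be a path from $a$ to $b$ among the edges scanned up to and
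  including $e$. In Step~3, let $Q$ be any path from $a$ to $b$, empty if $a=b$.
  By \eqref{eq:sum}, the following sums have the required lows.
  \begin{center}
    \begin{tabular}{cclc}
      \toprule
      Step & Pair $(i,j)$ & Sum of columns & Low\\
      \midrule
      1 & $(b,e)$ & $MQ=a+b$ & $b$\\
      2 & $(\hat b,\hat e)$ & $M\hat Q=Q+\hat a+\hat b$ & $\hat b$\\
      3 & $(a,\hat b)$ & $M(Q+\hat b)=a$ & $a$\\
      4 & $(p_k,\hat e_k)$ & $M\hat C_k=C_k$ & $p_k$\\
      \bottomrule
    \end{tabular}
  \end{center}
  No sum uses a column after $j$. This holds in Steps~1 and~2 by the choice of
  $Q$, in Step~3 because plain indices precede hatted ones, and in Step~4 by
  Lemma~\ref{lem:loop}.

  (c) Every column $\hat e$ is paired in Step~2 or Step~4, so the unpaired
  columns are of three kinds. A node $v$ has $Mv=0$. An edge $e$ that is positive
  in Step~1 has $Me=MQ$, where $Q$ is a path of earlier edges joining its ends.
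  Finally, if $v$ is not the final descending root $b$ of its component, then
  $\hat b<\hat v$ and $M\hat v=v=M(Q+\hat b)$, where $Q$ is a path from $v$ to
  $b$.
\end{proof}

\section{Conclusion}

The faster algorithm agrees with matrix reduction for two reasons. Each of its
pairs comes with a path or loop that bounds the column in which the row is used,
and it never uses a row twice. One induction turns these bounds into equalities,
for components and loops alike.

\section*{Appendix}

The proof of Theorem~\ref{thm:main} does not depend on this appendix, which
contains (1) an example and (2) a remark on how the deleted edge is chosen.

\section*{A.1 An Example}

Take the running example of \citet{yan2021}. It has nodes $u_1,\dots,u_4$ with
values $t_1<\dots<t_4$. Write $ij$ for the edge $u_iu_j$. The edges occur in the
order $13,23,14,24,34$ in the ascending sequence, and in the order
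$34,24,23,14,13$ in the descending sequence. Thus $\T_0=\{34,24,14\}$, $e_1=23$
and $e_2=13$. The two loops give
\[
  M\hat C_1=23+24+34,\qquad M\hat C_2=13+23+14+24 .
\]
Matrix reduction must use row $34$ no later than column $\hat e_1$, and row $24$
no later than column $\hat e_2$. In each case the induction shows that the row is
still free when that column is reached. The resulting points are $(t_4,t_2)$ and
$(t_4,t_1)$.

\section*{A.2 Ties in the Choice of the Deleted Edge}

The text of \citet{yan2021} deletes the last edge of the loop in the ascending
sequence, as we do. Their pseudocode writes this as an argmax of $f_a$, which
several edges attain. We show that any choice among them gives the same diagram.
Lemma~\ref{lem:loop} still applies, since its proof does not use how $p_k$ is
chosen in $C_k$. The formula below is a form of the known rule for pairing loops
\citep{agarwal2006,dey2021}.

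\begin{lemma}
  Suppose that in Step~4 each $p_k$ is an arbitrary maximizer of $f_a$ on $C_k$.
  Then
  \[
    f_a(p_k)=\min_C\ \max_{e\in C}f_a(e),
  \]
  where $C$ ranges over the loops whose last edge in the descending sequence is
  $e_k$. In particular, the points $(f_a(p_k),f_d(e_k))$ do not depend on the
  choices.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:loop}, $C_k$ is such a loop, and its maximum is $f_a(p_k)$.
  Let $C$ be any such loop. Starting from $C$, for $l=k,k-1,\dots,1$ add $C_l$
  whenever $e_l$ is present. This removes $e_l$ and changes no edge that comes
  later in the descending sequence. What remains is a subset of the forest $\T_0$
  with all degrees even, so it is empty. Hence $C=\sum_{l\in I}C_l$ for a set $I$
  containing $k$.

  Let $l$ be the least index in $I$ at which $f_a(p_l)$ is largest. The edge
  $p_l$ lies in no earlier summand, because the edges of those have smaller
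  values. It lies in no later summand, by Lemma~\ref{lem:loop}. So $p_l\in C$,
  and $\max_{e\in C}f_a(e)\ge f_a(p_l)\ge f_a(p_k)$.
\end{proof}

\end{document}
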